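\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{The Exact Learning-Rate Threshold of Stochastic Gradient Descent with Momentum and Increasing Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent with momentum (SGDM) converges on $L$-smooth nonconvex losses if the batch size grows and the constant learning rate $\eta$ is small enough. For the normalized method with momentum weight $\beta$, the widest range previously established in this setting is, to our knowledge, $L\eta<1+\beta$. We find the exact threshold $h^\star(\beta)$. If $L\eta<h^\star(\beta)$ and the reciprocals of the batch sizes are summable, then the gradients tend to zero almost surely, and the smallest expected gradient norm in $T$ steps is $o(1/\sqrt T)$. If $L\eta>h^\star(\beta)$, then there is a loss on which the gradients stay away from zero for every batch-size schedule. The threshold has a variational formula for all $\beta$. For $\beta\ge1/2$, we reduce it to the sign of one explicit polynomial and show that it is attained in dimension four. It tends to $4$ as $\beta\to1$, which is twice the classical limit for exact gradients. We also give a bound with explicit constants, which are the best possible when $L\eta\le1+\beta$.
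\end{abstract}

\noindent\textbf{Keywords:} convergence rate; heavy-ball method; increasing batch size; learning-rate threshold; nonconvex optimization

\section{Introduction}
Stochastic gradient descent with momentum (SGDM) is a standard optimizer for the nonconvex empirical losses of deep learning. Its two basic forms are the stochastic heavy ball (SHB), which goes back to Polyak \cite{polyak}, and the normalized stochastic heavy ball (NSHB). Each is specified by a learning rate, a momentum weight $\beta$, and batch sizes $b_t$. We write $\eta$ for the learning rate of NSHB and put $h:=L\eta$, where $L$ is the smoothness constant of the loss $f$.

With constant hyperparameters, sampling noise generally keeps SGDM from reaching a stationary point, and bounds such as that of Liu, Gao, and Yin \cite{liu} contain a term that does not vanish. Kamo and Iiduka \cite[Theorem 3.2]{kamo} removed this term by multiplying the batch size by a factor $\delta>\beta^{-2}$ in stages. They obtained $\min_{t<T}\E\|\nabla f(\theta_t)\|=O(1/\sqrt T)$ for learning rates that shrink to zero as $\beta\to1$. Kondo and Iiduka \cite[Theorem 1]{kondo} later covered general schedules and all $h<1+\beta$. Even with exact gradients, the classical condition for nonconvex losses is $h<2$ \cite{zavriev,ochs}. Table \ref{tab:1} lists these results.

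\begin{table}[ht]
\centering\small
\caption{Learning rates $h=L\eta$ of NSHB on $L$-smooth nonconvex losses. Rates refer to $\min_{t<T}\E\|\nabla f(\theta_t)\|$, and ``summable'' means $\sum_t1/b_t<\infty$. The entry for \cite{kamo} is the range used in its proof (see Section \ref{sec:comp}).}
\label{tab:1}
\begin{tabular}{lllll}
\toprule
Result & Batch size & Learning rate & At $\beta=0.9$ & Conclusion\\
\midrule
\cite{zavriev,ochs} & full gradient & $h<2$ & $2$ & $\nabla f(\theta_t)\to0$\\
\cite{kamo} & exponential & $h\le\frac{(1-\beta)^2}{5\beta^2-6\beta+5}$ & $0.0027$ & $O(1/\sqrt T)$\\
\cite{kondo} & summable & $h<1+\beta$ & $1.9$ & $O(1/\sqrt T)$\\
\midrule
\textbf{Theorem \ref{thm:explicit}} & summable & $h<\frac{2(1+\beta)^2}{1+\beta^2}$ & $3.98895$ & explicit $O(1/\sqrt T)$\\
\textbf{Theorem \ref{thm:main}(i)} & summable & $h<h^\star(\beta)$ & $3.99377$ & $o(1/\sqrt T)$\\
\textbf{Theorem \ref{thm:main}(ii)} & any & $h>h^\star(\beta)$ & $3.99377$ & counterexample\\
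\bottomrule
\end{tabular}
\end{table}

All of the earlier conditions are only sufficient. Quadratic losses give the necessary condition $h<2(1+\beta)/(1-\beta)$, which reads $h<38$ at $\beta=0.9$. Much more is known for deterministic strongly convex problems. There, Goujaud, Taylor, and Dieuleveut \cite{goujaud} constructed cycles of the heavy-ball method, and Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{pt} recently gave an exact spectral criterion for linear convergence. In this paper, we determine how large the learning rate can be for nonconvex losses and mini-batch gradients.

\subsection{Contribution}
\begin{enumerate}
\item Our first contribution is an explicit bound on $\sum_{t<T}\E\|\nabla f(\theta_t)\|^2$ for arbitrary batch sizes and $h<2(1+\beta)^2/(1+\beta^2)$ (Theorem \ref{thm:explicit}). Both of its terms are smaller than the corresponding terms in \cite{kamo} and, for constant learning rates, in \cite{kondo}. For $h\le1+\beta$, neither constant can be lowered.
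\item Our second and main contribution is a threshold $h^\star(\beta)$, defined for every $\beta\in[0,1)$, that separates convergence from nonconvergence (Theorem \ref{thm:main}). Below it, SGDM converges whenever $\sum_t1/b_t<\infty$. Above it, no batch-size schedule guarantees convergence.
\item Our third contribution is to evaluate the threshold (Theorem \ref{thm:value}). We give a closed form for $\beta\le2/\sqrt3-1$, an exact one-polynomial formula for $\beta\ge1/2$, and closed-form bounds in between. For $\beta\ge1/2$, the extremal trajectory is built from a rotation and a constant, possibly zero, drift.
\end{enumerate}

\section{Mini-batch SGDM for Empirical Risk Minimization}
\subsection{Empirical risk minimization}
Let $f=\frac1n\sum_{i=1}^nf_i$ be an empirical loss on $\R^d$, with each $f_i$ differentiable. We work under the following conditions.

\begin{assumption}\label{as:1}
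(A1) $\nabla f$ is $L$-Lipschitz and $f^\star:=\inf f>-\infty$.

(A2) A random index $\xi$ satisfies $\E[\nabla f_\xi(\theta)]=\nabla f(\theta)$ and $\E\|\nabla f_\xi(\theta)-\nabla f(\theta)\|^2\le\sigma^2$ for all $\theta$.

(A3) The batch sizes $b_t\ge1$ are deterministic. Step $t$ draws independent copies $\xi_{t,1},\dots,\xi_{t,b_t}$ of $\xi$, independently of the past, and uses $\nabla f_{B_t}:=\frac1{b_t}\sum_{i=1}^{b_t}\nabla f_{\xi_{t,i}}$.
\end{assumption}

These conditions follow from Assumption 1 of \cite{kamo}. Sampling is with replacement, so we do not require $b_t\le n$. At any step that uses the full gradient instead, $1/b_t$ may be replaced by $0$ in our bounds.

\subsection{Mini-batch NSHB and mini-batch SHB}
Given $\theta_0\in\R^d$, $\eta>0$, $\beta\in[0,1)$, and $m_{-1}=0$, NSHB iterates
\begin{equation}\label{nshb}
m_t=\beta m_{t-1}+(1-\beta)\nabla f_{B_t}(\theta_t),\qquad\theta_{t+1}=\theta_t-\eta m_t.
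\end{equation}
SHB omits the factor $1-\beta$, and with learning rate $\alpha:=(1-\beta)\eta$ it produces the same iterates. Every result below therefore applies to SHB with $h=L\alpha/(1-\beta)$. We use the notation
\[
\Delta:=f(\theta_0)-f^\star,\quad\rho:=\frac{1+\beta}{1-\beta},\quad\gamma:=\rho^2-1,\quad e_t:=\nabla f_{B_t}(\theta_t)-\nabla f(\theta_t).
\]
By (A2) and (A3), $e_t$ has mean zero given the past, and $\E\|e_t\|^2\le\sigma^2/b_t$.

To test sharpness, we use the \emph{quadratic example}: $d=1$, $n=2$, $f_{1,2}(\theta)=\frac L2(\theta\pm\sigma/L)^2$, and $\xi$ is uniform. It has $\nabla f(\theta)=L\theta$ and $\E\|e_t\|^2=\sigma^2/b_t$.

\section{Mini-batch SGDM up to the Learning-Rate Threshold}
\subsection{General batch size scheduler}
Put
\[
h_1:=\frac{2(1+\beta)^2}{1+\beta^2}=\frac4{1+\rho^{-2}},\qquad
\Theta:=\max_{|c|\le1}\frac{h(1-c^2+2\rho c)}{4-h(1-c^2+2c/\rho)}\quad(0<h<h_1).
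\]
The numerator is at most $2\rho h$ and the denominator is at least $4(1-h/h_1)$. Hence $0<\Theta\le\frac{\rho h}{2(1-h/h_1)}$. The following theorem is proved in Appendix \ref{app:explicit}.

\begin{theorem}[Explicit bound for mini-batch NSHB]\label{thm:explicit}
Let Assumption \ref{as:1} hold and let $h<h_1$. For every $T\ge1$, the iterates \eqref{nshb} satisfy
\begin{equation}\label{explicit}
\sum_{t=0}^{T-1}\E\|\nabla f(\theta_t)\|^2\le(1+\Theta)\frac\Delta\eta+\frac{\Theta\sigma^2}\rho\sum_{t=0}^{T-1}\frac1{b_t}.
\end{equation}
If $h\le1+\beta$, then $\Theta=\rho h/(2-h/\rho)$, and the quadratic example gives equality in \eqref{explicit} for $T=\infty$, every $\theta_0$, and every schedule.
\end{theorem}

For a constant batch size $b$ and $h\le1+\beta$, dividing by $T$ leaves the noise floor $\frac{h\sigma^2}{(2-h/\rho)b}$. This floor stays bounded as $\beta\to1$.

\subsection{Increasing batch size scheduler}
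We now consider schedules with
\begin{equation}\label{summable}
\text{[Summable BS]}\qquad\sum_{t=0}^\infty\frac1{b_t}<\infty.
\end{equation}
Polynomial growth $b_t\ge(t+1)^p$ with $p>1$ is one example. Another is the schedule of \cite{kamo}, which uses batch size $\delta^mb_0$ for $E_m\le E_{\max}$ epochs of $K_m\le K_{\max}$ steps. For every $\delta>1$, it satisfies
\begin{equation}\label{expo}
\sum_t\frac1{b_t}\le B_\delta:=\frac{K_{\max}E_{\max}\delta}{(\delta-1)b_0}.
\end{equation}

To define the threshold, write $s\in[0,1]$ as $s=\sin^2\phi$ with $\phi\in[0,\pi/2]$. For $k\in\Z$, let $U_k:=\sin k\phi/\sin\phi$, with $U_k=k$ at $s=0$. Define the following polynomials in $s$:
\begin{equation}\label{PQ}
P_h(s):=h(4-h)-4(h-1)s+4\gamma s^2,\qquad
Q_{k,h}(s):=P_h(s)U_k^2-4h\cos\phi\,U_kU_{k-1}.
\end{equation}
A \emph{certificate at $h$} is a finitely supported family $\lambda_k\ge0$ such that $\sum_k\lambda_kQ_{k,h}>0$ on $[0,1]$. We set
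\begin{equation}\label{hstar}
h^\star(\beta):=\sup\{h>0:\text{there is a certificate at }h\}.
\end{equation}

\begin{theorem}[Exact learning-rate threshold of mini-batch NSHB]\label{thm:main}
Let $\beta\in[0,1)$.

(i) If $h<h^\star(\beta)$, there is a constant $C$, depending only on $\beta$ and $h$, such that under (A1) every realization of \eqref{nshb} satisfies
\begin{equation}\label{pathwise}
\sum_{t=0}^{T-1}\|\nabla f(\theta_t)\|^2\le C\Big(L\Delta+\sum_{t=0}^{T-1}\|e_t\|^2\Big)\qquad(T\ge1).
\end{equation}
Under Assumption \ref{as:1}, it follows that
\[
\min_{t<T}\E\|\nabla f(\theta_t)\|^2\le\frac CT\Big(L\Delta+\sigma^2\sum_{t=0}^{T-1}\frac1{b_t}\Big).
\]
If \eqref{summable} also holds, then $\sum_t\E\|\nabla f(\theta_t)\|^2<\infty$, the gradients tend to zero almost surely and in mean square, and
\[
\min_{t<T}\E\|\nabla f(\theta_t)\|=o\big(1/\sqrt T\big).
\]

(ii) If $h>h^\star(\beta)$, there are a finite $d$, a point $\theta_0$, and an $L$-smooth $f\colon\R^d\to[0,\infty)$ attaining its minimum with the following property. When $f_1=\dots=f_n=f$, the iterates \eqref{nshb} satisfy $\inf_{t\ge0}\|\nabla f(\theta_t)\|>0$ for every schedule $(b_t)$.
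\end{theorem}

Inequality \eqref{pathwise} assumes nothing about the errors, so it also covers biased or dependent gradient estimates. Condition \eqref{summable} is necessary for the summability in (i), because the quadratic example has $\E\|\nabla f(\theta_{t+1})\|^2\ge L^2\alpha^2\sigma^2/b_t$.

The proof is in Appendix \ref{app:main}. It has four steps.
\begin{enumerate}
\item We sum the interpolation inequality for $L$-smooth functions over all pairs of iterates $k$ steps apart. After a Fourier transform, the resulting quadratic form is a negative multiple of $Q_{k,h}$.
\item A certificate then gives \eqref{pathwise} for trajectories with square-summable steps. Continuation in the learning rate removes this restriction.
\item Above $h^\star$, a separation argument produces a combination of rotations and a drift that satisfies every interpolation inequality with constant function values.
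\item We modify this trajectory so that it starts with zero momentum, and extend its data to a loss that attains its minimum.
\end{enumerate}

\subsection{Value of the threshold}
For $h>0$, we have $P_h(s)>0$ exactly when $h<\kappa(s)$, where
\[
\kappa(s):=2(1-s)+2\sqrt{1-s+\rho^2s^2}.
\]
Let $\beta_0:=2/\sqrt3-1\approx0.155$. For $\beta>\beta_0$, define
\begin{gather*}
\underline h:=\frac{1+2\gamma+\sqrt{3\gamma+4\gamma^2}}{1+\gamma},\qquad
s_*:=\frac{\underline h-1}{2\gamma},\qquad
N:=\Big\lceil\frac\pi{\arcsin\sqrt{s_*}}\Big\rceil,\\
s_1:=\sin^2\frac\pi N,\qquad s_2:=\sin^2\frac\pi{N-1},\qquad
\overline h:=\min\{\kappa(s_1),\kappa(s_2)\},\\
W_h(s):=N(hN-4)P_h(s)+(4-h)Q_{N,h}(s).
\end{gather*}
The following theorem is proved in Appendix \ref{app:value}.

\begin{theorem}[Evaluation of the threshold]\label{thm:value}
(i) If $0\le\beta\le\beta_0$, then $h^\star(\beta)=2\rho$.

(ii) If $\beta>\beta_0$, then $\underline h\le h^\star(\beta)\le\overline h<4$. In particular, $h^\star(\beta)\to4$ as $\beta\to1$.

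(iii) If $\beta\ge1/2$, then
\begin{equation}\label{formula}
h^\star(\beta)=\min\Big\{h\ge\underline h:\ \min_{s_1\le s\le s_2}W_h(s)\le0\Big\}.
\end{equation}
In cases (i) and (iii), Theorem \ref{thm:main}(ii) holds with $d\le4$ for every $h\ge h^\star(\beta)$, including the endpoint.
\end{theorem}

Thus, for $\beta\ge1/2$ and any schedule satisfying \eqref{summable}, the gradients of NSHB vanish on every problem satisfying Assumption \ref{as:1} if and only if $L\eta$ is smaller than the number \eqref{formula}.

\subsection{Comparison with previous results}\label{sec:comp}
In the notation \eqref{expo}, the bound of \cite[Theorem 3.2]{kamo} simplifies to
\[
\min_{t<T}\E\|\nabla f(\theta_t)\|^2\le\frac1T\Big(\frac{2\Delta}\eta+\frac{2h}{1-\beta^2}\sigma^2B_\delta\Big).
\]
Its learning-rate condition is printed as a maximum of two quantities, which is about $0.027/L$ at $\beta=0.9$. Its proof uses both inequalities, and hence $h\le1/(4+\rho^2)$. In that range, Theorem \ref{thm:explicit} replaces the coefficients $2$ and $2h/(1-\beta^2)$ by at most $1.14$ and $0.56h$. It does not need $\beta^2\delta>1$.

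For a constant learning rate with $h<1+\beta$, \cite[Theorem 1]{kondo} bounds the same minimum by $\frac1T\big((1+\rho)\Delta/\eta+\sigma^2\sum_{t<T}1/b_t\big)$. Since $\Theta<\rho$ in this range, \eqref{explicit} lowers both coefficients. That paper also treats varying learning rates, which we do not.

The closest work in method is \cite{pt}. For deterministic strongly convex problems, it proves an alternative between finite certificates and mixtures of rotations, gives lag-one and periodic tests analogous to Theorem \ref{thm:value}(ii), and starts trajectories from rest by adding a quadratic coordinate. Each of these devices is used below. Polygonal cycles and their harmonic decomposition are due to \cite{goujaud}. Our certificates are multipliers of Zames--Falb type \cite{zf}, used in optimization in \cite{lrp}, and the continuation argument is that of Megretski and Rantzer \cite{mr}.

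The criterion of \cite{pt} concerns linear convergence to a unique minimizer and gives no guarantee for nonconvex losses. In our setting the iterates may be unbounded, and a constant drift ($s=0$) becomes an additional mode. What is new here is the nonconvex threshold, the bounds \eqref{explicit} and \eqref{pathwise}, and the proof that for $\beta\ge1/2$ the two lags $1$ and $N$ solve the infinite problem \eqref{hstar} exactly.

\section{Numerical Values}
Table \ref{tab:2} evaluates the closed formulas above. The intervals come from Theorem \ref{thm:value}(ii) and are rounded outward. We report no training experiments.

\begin{table}[ht]
\centering
\caption{Limits on $h=L\eta$.}\label{tab:2}
\begin{tabular}{ccccc}
\toprule
$\beta$ & \cite{kamo} & \cite{kondo} & $h_1$ & $h^\star(\beta)$\\
\midrule
$0$ & $0.2$ & $1$ & $2$ & $2$\\
$0.1$ & $0.182$ & $1.1$ & $2.396$ & $22/9$\\
$0.3$ & $0.134$ & $1.3$ & $3.101$ & $[3.3331,\ 3.3344]$\\
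$0.5$ & $0.077$ & $1.5$ & $3.6$ & $[3.7481,\ 3.7502]$\\
$0.9$ & $0.0027$ & $1.9$ & $3.989$ & $[3.993766,\ 3.993768]$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion and future work}
Three questions remain open. First, for $\beta_0<\beta<1/2$, we have the exact characterization \eqref{hstar} and two-sided bounds, but no finite formula, and we do not decide the endpoint $h=h^\star$ in general. Second, for $h_1\le h<h^\star$, we have not made the constant $C$ explicit. Third, the threshold is a worst case over dimensions, and it may be larger when the dimension is small and fixed.

\section{Conclusion}
We determined the range of constant learning rates in which an increasing batch size makes SGDM converge on all smooth nonconvex losses. For the momentum weights used in practice, the limit is just below $4/L$ for NSHB and $4(1-\beta)/L$ for SHB. This is about twice the earlier guarantees, and beyond it convergence can fail even with exact gradients.

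\appendix
\section{Proofs of the Theorems}
Replacing $(f_i,\eta)$ by $(f_i/L,L\eta)$ leaves the iterates unchanged. We therefore assume $L=1$, so that $\eta=h$ and $\alpha=(1-\beta)h$. For a sequence $(\theta_t)$, write
\[
F_t:=f(\theta_t),\qquad g_t:=\nabla f(\theta_t),\qquad d_t:=\theta_{t+1}-\theta_t,\qquad d_{-1}:=0.
\]
Then \eqref{nshb} becomes
\begin{equation}\label{rec}
d_t=\beta d_{t-1}-\alpha(g_t+e_t).
\end{equation}
We also use the standard consequence $\|g_t\|^2\le2(F_t-f^\star)$ of (A1).

\subsection{Proposition and lemmas}
For points $x_i$ and vectors $g_i$, define
\[
I_{i,j}(x,g):=\tfrac12\langle g_i+g_j,x_j-x_i\rangle+\tfrac14\|x_j-x_i\|^2-\tfrac14\|g_j-g_i\|^2.
\]
The following result is \cite[Proposition 3.2 and Theorem 3.4]{alm}. The condition in it goes back to Wells and Le Gruyer; see \cite{thg} for its use in optimization.

\begin{proposition}\label{prop:interp}
The values $F_i$ and gradients $g_i$ of a $1$-smooth function at points $x_i$ satisfy
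\begin{equation}\label{interp}
F_j-F_i\le I_{i,j}(x,g)\qquad\text{for all }i,j.
\end{equation}
Conversely, let a possibly infinite family $(x_i,g_i,F_i)$ satisfy \eqref{interp}, and put
\[
m(x):=\inf_i\big\{F_i+\langle g_i,x-x_i\rangle+\tfrac12\|x-x_i\|^2\big\}.
\]
Then $f:=\operatorname{conv}(m+\frac12\|\cdot\|^2)-\frac12\|\cdot\|^2$ is $1$-smooth, $f(x_i)=F_i$, and $\nabla f(x_i)=g_i$. Here $\operatorname{conv}$ denotes the convex envelope.
\end{proposition}

Repeated points cause no difficulty, since \eqref{interp} forces their data to agree. If $\inf m$ is finite, then $\inf m+\frac12\|\cdot\|^2$ is a convex minorant of $m+\frac12\|\cdot\|^2$. Hence this extension satisfies
\begin{equation}\label{lower}
f\ge\inf_i\big\{F_i-\tfrac12\|g_i\|^2\big\}.
\end{equation}

\begin{lemma}\label{lem:tail}
Let $h<h_1$, and suppose that \eqref{rec} holds with $e_t=0$ for $t\ge T$. Put $\Phi_t:=F_t-f^\star+\frac\beta{(1+\beta)\alpha}\langle d_{t-1},d_t\rangle$. Then $(1/h-1/h_1)\sum_{t\ge T}\|d_t\|^2\le\Phi_T$.
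\end{lemma}

\begin{proof}
Let $t\ge T$ and $y=g_{t+1}-g_t$. Inserting $-\|y\|^2\le-2\rho^{-1}\langle y,d_t\rangle+\rho^{-2}\|d_t\|^2$ into \eqref{interp} gives
\[
F_{t+1}-F_t\le\frac{\langle g_t+\beta g_{t+1},d_t\rangle}{1+\beta}+\frac{\|d_t\|^2}{h_1}.
\]
By \eqref{rec},
\[
\alpha\langle g_t+\beta g_{t+1},d_t\rangle=-(1-\beta^2)\|d_t\|^2+\beta\langle d_{t-1},d_t\rangle-\beta\langle d_t,d_{t+1}\rangle.
\]
Therefore $\Phi_{t+1}\le\Phi_t-(1/h-1/h_1)\|d_t\|^2$. Since $h_1\le2\rho$, we have $\alpha\le2(1+\beta)$, and so
\[
\Phi_t\ge\frac{\|g_t\|^2}2-\frac{\beta\langle g_t,d_{t-1}\rangle}{1+\beta}+\frac{\beta^2\|d_{t-1}\|^2}{(1+\beta)\alpha}
\ge\frac12\Big\|g_t-\frac\beta{1+\beta}d_{t-1}\Big\|^2\ge0.
\]
Summing over $t\ge T$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:Q}
Let $h>0$ and $k\in\Z$.

(a) $Q_{1,h}=P_h$, $Q_{k,h}(0)=hk(4-hk)$, and $Q_{k,h}\le4h|k|+4\rho^2$ on $[0,1]$.

(b) If $0<a\le h$, then $Q_{k,h}/h\le Q_{k,a}/a-(h-a)U_k^2$ on $[0,1]$.

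(c) Let $z=e^{\mathrm i\omega}$, $s=\sin^2(\omega/2)$, and $H:=-\frac{(z-1)(1-\beta/z)}{(1-\beta)h}$. Then $|H|^2=4s(1+\gamma s)/h^2$ and
\[
\tfrac12\operatorname{Re}\big[H(1+z^k)\overline{(z^k-1)}\big]+\tfrac14(1-|H|^2)|z^k-1|^2=-sQ_{k,h}(s)/h^2.
\]
\end{lemma}

\begin{proof}
The identity $U_{k-1}=\cos\phi\,U_k-\cos k\phi$ turns \eqref{PQ} into
\begin{equation}\label{Qalt}
Q_{k,h}=4h\cos\phi\cos k\phi\,U_k+\big(4s(1+\gamma s)-h^2\big)U_k^2.
\end{equation}
Parts (a) and (b) follow, using $|U_k|\le|k|$ and $sU_k^2\le1$. For (c), expansion gives $H=(2\rho s-\mathrm i\sin\omega)/h$ and $(1+z^k)\overline{(z^k-1)}=-2\mathrm i\sin k\omega$. The left side is thus
\[
-h^{-1}\sin\omega\sin k\omega+(1-|H|^2)\sin^2(k\omega/2).
\]
This is even and $2\pi$-periodic in $\omega$, so we may take $\omega=2\phi$ and compare with \eqref{Qalt}.
\end{proof}

An \emph{obstruction at $h$} is a nonzero, finitely supported, nonnegative measure $w$ on $[0,1]$ such that $\int Q_{k,h}\,dw\le0$ for every $k\in\Z$. By Lemma \ref{lem:Q}(b), certificates remain valid when $h$ decreases, and obstructions remain valid when $h$ increases. The two cannot exist at the same $h$. Hence an obstruction at $h$ implies $h^\star\le h$.

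The unit mass at $0$ is an obstruction at $h=4$. Since $\kappa(s)\ge2(1-s)+2s=2$, the single lag $k=1$ is a certificate at every $h<2$. Thus $2\le h^\star\le4$.

\subsection{Proof of Theorem \ref{thm:explicit}}\label{app:explicit}
Fix $T$ and continue the method with exact gradients from step $T$ onward. This does not change $\theta_0,\dots,\theta_T$. Every iterate is square integrable, by induction, so $\E\Phi_T<\infty$. By Lemma \ref{lem:tail} and \eqref{rec}, the following sums over $t\ge0$ converge absolutely:
\begin{gather*}
D:=\sum\E\|d_t\|^2,\qquad G:=\sum\E\|g_t\|^2,\qquad\Sigma:=\sum\E\|e_t\|^2\le\sigma^2\sum_{t<T}\frac1{b_t},\\
A:=-\sum\E\langle g_t,d_t\rangle,\qquad Y:=\sum\E\langle g_{t+1}-g_t,d_t\rangle,\qquad X:=\sum\E\langle d_{t-1},d_t\rangle.
\end{gather*}
Take inner products of \eqref{rec} with $g_t$, $d_{t-1}$, and $d_t$, then take expectations and sum. Since $e_t$ has conditional mean zero, we obtain
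\[
\alpha G=A+\beta(Y-A),\qquad X=\beta D-\alpha(Y-A),\qquad D=\beta X+\alpha A+\alpha^2\Sigma.
\]
Eliminating $X$ gives
\begin{equation}\label{ident}
hG=A+\frac\beta{1-\beta}Y,\qquad\frac Dh=A-\frac\beta{1+\beta}Y+\frac{h\Sigma}\rho.
\end{equation}

If $D=0$, then $G=0$ and there is nothing to prove. Otherwise $c:=Y/D$ lies in $[-1,1]$ by smoothness, and $\sum\E\|g_{t+1}-g_t\|^2\ge c^2D$ by the Cauchy--Schwarz inequality. Summing \eqref{interp} over consecutive iterates therefore yields
\begin{equation}\label{Abound}
A\le\Delta+\tfrac14(1+2c-c^2)D.
\end{equation}
Substituting this into \eqref{ident}, we get
\[
hG\le\Delta+\frac D4(1-c^2+2\rho c),\qquad
\frac D4\Big(\frac4h-\Big(1-c^2+\frac{2c}\rho\Big)\Big)\le\Delta+\frac{h\Sigma}\rho.
\]
By the definition of $\Theta$, it follows that $hG\le\Delta+\Theta(\Delta+h\Sigma/\rho)$. This proves \eqref{explicit}.

Now let $h\le1+\beta$. The ratio defining $\Theta$ equals $\Theta_1:=\rho h/(2-h/\rho)\le\rho$ at $c=1$. The concave function
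\[
c\mapsto(1+\Theta_1)(1-c^2)+2c(\rho+\Theta_1/\rho)
\]
has value $4\Theta_1/h$ and derivative $2(\rho-1)(1-\Theta_1/\rho)\ge0$ at $c=1$. It is therefore at most $4\Theta_1/h$ on $[-1,1]$, which means that $\Theta=\Theta_1$.

In the quadratic example, $g_{t+1}-g_t=d_t$, inequality \eqref{interp} is an equality, and $\E F_t\to f^\star$. Hence $Y=D$ and $A=\Delta+D/2$, and \eqref{ident} gives $hG=\Delta+\Theta_1(\Delta+h\Sigma/\rho)$. By linearity, each $\E\|g_t\|^2$ is a deterministic term plus a nonnegative combination of the error variances. Monotone convergence as $T\to\infty$ gives the asserted equality. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $h<h^\star$. Fix a certificate $(\lambda_k)$ at $h$, supported on $|k|\le K$, and put $a_0:=\min\{1,h\}$. For an arbitrary sequence starting at $\theta_0$ and for $a\in[a_0,h]$, define
\[
u_t:=\frac{d_t-\beta d_{t-1}}{1-\beta},\qquad e^a_t:=-\frac{u_t}a-g_t.
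\]
The sequence then satisfies \eqref{rec} with learning rate $a$ and errors $e^a$. We write $\|\cdot\|_T$ for the $\ell_2$ norm over $0\le t<T$. Note that $\|u\|_T\le\rho\|d\|_T$.

\begin{lemma}\label{lem:apriori}
There is a constant $C_0$, depending only on $\beta$ and $h$, such that, whenever $a\in[a_0,h]$ and $d,e^a\in\ell_2$,
\[
\|d\|_{\ell_2}\le C_0\big(\sqrt\Delta+\|e^a\|_{\ell_2}\big).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:Q}(b), there is $c>0$, independent of $a$, such that $\sum_k\lambda_kQ_{k,a}\ge4a^2c$ on $[0,1]$. Evaluating at $s=0$ shows that $\Lambda:=\sum_kk\lambda_k>0$.

Set $\theta_t:=\theta_0$ for $t<0$, so that $g_t=g_0$ and $d_t=u_t=0$ there. Since $(g_t)_{t\ge0}$ and $d$ lie in $\ell_2$, the bound $|F_{t+1}-F_t|\le\|g_t\|\|d_t\|+\frac12\|d_t\|^2$ shows that $F_t$ has a limit $F_\infty\ge f^\star$. Telescoping \eqref{interp} gives
\begin{equation}\label{tele}
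-\Lambda\Delta\le\Lambda(F_\infty-F_0)\le\sum_k\lambda_k\sum_{t\ge-K}I_{t,t+k}(\theta,g).
\end{equation}

Put $\tilde g_t:=-u_t/a$ for $t\in\Z$. Only indices $t\ge-2K$ occur in \eqref{tele}, and
\[
\sum_{t\ge-2K}\|g_t-\tilde g_t\|^2=\|e^a\|_{\ell_2}^2+2K\|g_0\|^2\le\|e^a\|_{\ell_2}^2+4K\Delta=:r^2.
\]
The sequences $\tilde g$ and $(\theta_{t+k}-\theta_t)_t$ have $\ell_2$ norms at most $(\rho/a_0)\|d\|_{\ell_2}$ and $K\|d\|_{\ell_2}$. By the Cauchy--Schwarz inequality, replacing $g$ by $\tilde g$ changes the right side of \eqref{tele} by at most $C_1(r\|d\|_{\ell_2}+r^2)$. Here $C_1$ depends only on $\rho$, $a_0$, and the certificate.

We have $I_{t,t+k}(\theta,\tilde g)=0$ for $t<-K$, so the new sums may be taken over $\Z$. Let $\hat d=\sum_td_tz^{-t}$ with $z=e^{\mathrm i\omega}$. The transforms of $(\theta_{t+k}-\theta_t)_t$ and $\tilde g$ are $\frac{z^k-1}{z-1}\hat d$ and $\frac H{z-1}\hat d$, where $H$ is taken at learning rate $a$. Parseval's identity, Lemma \ref{lem:Q}(c), and $|z-1|^2=4s$ give
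\[
\sum_k\lambda_k\sum_{t\in\Z}I_{t,t+k}(\theta,\tilde g)
=-\frac1{2\pi}\int_{-\pi}^\pi\frac{\sum_k\lambda_kQ_{k,a}(s)}{4a^2}\|\hat d\|^2\,d\omega\le-c\|d\|_{\ell_2}^2.
\]
Hence $c\|d\|_{\ell_2}^2\le\Lambda\Delta+C_1(r\|d\|_{\ell_2}+r^2)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Call $a\in[a_0,h]$ \emph{good} if $d\in\ell_2$ for every sequence from $\theta_0$ whose error $e^a$ is finitely supported. Since $a_0<2\le h_1$, Lemma \ref{lem:tail} shows that $a_0$ is good.

Suppose that $a$ is good. Given any sequence and any $T$, keep $\theta_0,\dots,\theta_T$ and continue with $e_t^a=0$ for $t\ge T$. Lemma \ref{lem:apriori} applies to the continued sequence, so the original one satisfies
\begin{equation}\label{gain}
\|d\|_T\le C_0\big(\sqrt\Delta+\|e^a\|_T\big).
\end{equation}
Let $a'\in[a_0,h]$ satisfy $C_0\rho|1/a-1/a'|\le1/2$. Since $\|e^a\|_T\le\|e^{a'}\|_T+\rho|1/a-1/a'|\,\|d\|_T$, inequality \eqref{gain} implies $\|d\|_T\le2C_0(\sqrt\Delta+\|e^{a'}\|_T)$ for every $T$. Thus $a'$ is good. The allowed change in $1/a$ does not depend on $a$, so finitely many steps show that $h$ is good.

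Now \eqref{gain} with $a=h$, together with $\|g\|_T\le(\rho/h)\|d\|_T+\|e\|_T$, proves \eqref{pathwise}. Taking expectations gives the next bound in (i). Under \eqref{summable}, we get $\E\sum_t\|g_t\|^2<\infty$, so $g_t\to0$ almost surely and in mean square. Finally,
\[
T\min_{t<T}\E\|g_t\|^2\le2\sum_{t\ge\lfloor T/2\rfloor}\E\|g_t\|^2\to0,
\]
and Jensen's inequality gives the stated rate.
\end{proof}

Part (ii) is an immediate consequence of the next two lemmas.

\begin{lemma}\label{lem:sep}
There is an obstruction at every $h>h^\star$.
\end{lemma}

\begin{proof}
Choose $a\in(h^\star,h)$ and put $\tau:=(h-a)/4$. Choose $K\ge1$ so large that
\[
4h|k|+4\rho^2+\tau hk(4-hk)\le0\qquad(|k|>K).
\]
The convex hull of $\{(Q_{k,a}(s))_{|k|\le K}:s\in[0,1]\}$ is compact. It meets the nonpositive orthant, since otherwise strict separation would give a certificate at $a$. Hence some finitely supported probability measure $\nu$ satisfies $\int Q_{k,a}\,d\nu\le0$ for $|k|\le K$. By Lemma \ref{lem:Q}(b), we have $\int Q_{k,h}\,d\nu\le0$ for these $k$, and $\int Q_{1,h}\,d\nu\le-h(h-a)$.

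Add mass $\tau$ at $s=0$. For $k=1$, this adds $\tau h(4-h)\le h(h-a)$. For $k\ne1$, it adds a nonpositive amount, because $h>2$. For $|k|>K$, the total is nonpositive by Lemma \ref{lem:Q}(a) and the choice of $K$.
\end{proof}

\begin{lemma}\label{lem:real}
If $w$ is an obstruction at $h$, then the conclusion of Theorem \ref{thm:main}(ii) holds at $h$. The construction uses two dimensions for each atom in $(0,1]$, one for an atom at $0$, and one more.
\end{lemma}

\begin{proof}
\emph{A trajectory with constant gradient norm.} To an atom $s=\sin^2\phi>0$, attach the points $z^t/\sqrt s$ and gradients $Hz^t/\sqrt s$ in $\mathbb C\cong\R^2$, where $z=e^{2\mathrm i\phi}$. To an atom at $0$, attach the points $2t$ and gradients $-2/h$ in $\R$. In both cases, the error-free recursion \eqref{rec} holds for all $t\in\Z$, and $I_{t,t+k}=-Q_{k,h}(s)/h^2$ by Lemma \ref{lem:Q}.

Multiply each component by the square root of its mass and form the orthogonal sum $(X_t,G_t)$. Then $I_{i,j}(X,G)\ge0$ for all $i,j$, and $\|G_t\|$ is a positive constant.

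\emph{Starting from rest.} We use the additional-coordinate device of \cite{pt}. Keep the indices $t\ge0$ and replace $G_0$ by $-(X_1-X_0)/\alpha\ne0$. The recursion now holds with $d_{-1}=0$, and only pairs containing the index $0$ can violate $I_{i,j}\ge0$. Two points at distance $r$ with gradients of norm at most $B$ always satisfy
\begin{equation}\label{crude}
I_{i,j}\ge r^2/4-Br-B^2\ge-2B^2.
\end{equation}
The violations are therefore uniformly bounded.

Let $(y_t)$ be the error-free iterates from rest on $\frac\zeta2y^2$, where $\zeta:=1/(1+h)$ and $y_0>0$. By \eqref{rec} and Young's inequality, the energy $\frac\zeta2y_t^2+\frac\beta{2\alpha}(y_t-y_{t-1})^2$ decreases at step $t$ by at least $(1/h-\zeta/2)(y_{t+1}-y_t)^2$. The first decrease is strict. By homogeneity, there is $c>0$, independent of $y_0$, such that $|y_t-y_0|\ge cy_0$ for all $t\ge1$. Define
\[
x_t:=(X_t,y_t),\qquad g_t:=(G_t,\zeta y_t),\qquad F_t:=\tfrac\zeta2y_t^2.
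\]
Then
\[
I_{i,j}(x,g)-(F_j-F_i)=I_{i,j}(X,G)+\tfrac14(1-\zeta^2)(y_j-y_i)^2.
\]
For large $y_0$, this is nonnegative for all $i,j\ge0$. Fix such a $y_0$.

\emph{Attaining the minimum.} The sequences $y_t$, $g_t$, and $F_t$ are bounded. Add the point $x_*=(0,y_*)$ with gradient $0$ and value $F_*:=\inf_t\{F_t-\frac12\|g_t\|^2\}$. For large $y_*$, this point is far from every $x_t$, so the first inequality in \eqref{crude} shows that \eqref{interp} still holds.

Proposition \ref{prop:interp} and \eqref{lower} give a $1$-smooth interpolant with minimum value $F_*$ at $x_*$. Subtract $F_*$ to make it nonnegative. NSHB started at $x_0$ generates $(x_t)$, and $\inf_t\|g_t\|\ge\inf_t\|G_t\|>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:value}}\label{app:value}
\begin{proof}[Proof of (i) and (ii)]
The single lag $k=1$ shows that $h^\star\ge\min_{[0,1]}\kappa$. If $\phi=\pi/j$ for an integer $j\ge2$, then $U_kU_{k-1}\ge0$ for every $k$. By \eqref{PQ}, the unit mass at $s=\sin^2(\pi/j)$ is therefore an obstruction whenever $P_h(s)\le0$, that is, whenever $h\ge\kappa(s)$.

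The function $\kappa$ is strictly convex, with $\kappa(0)=4$, $\kappa'(0)=-3$, $\kappa(1)=2\rho$, and $\kappa'(1)=2\rho-2-1/\rho$. We have $\kappa'(1)\le0$ exactly when $\beta\le\beta_0$. In that case $\min\kappa=\kappa(1)$, and $j=2$ proves (i). Lemma \ref{lem:real} gives the endpoint and dimension claims for this case.

If $\beta>\beta_0$, the minimizer of $\kappa$ is interior. It is then a double root of $P_h$ for $h=\min\kappa$, so $(h-1)^2=\gamma h(4-h)$. Since $\min\kappa\ge2$, this identifies the minimum as $\underline h$ and the minimizer as $s_*$. Consequently, $N\ge3$ and $0<s_1\le s_*<s_2$. Taking $j=N$ and $j=N-1$ gives $h^\star\le\overline h\le\kappa(s_1)<4$. Finally, $\underline h\to4$ as $\gamma\to\infty$.
\end{proof}

From now on, let $\beta\ge1/2$, and denote the right side of \eqref{formula} by $\hat h$. At $s_1$ and $s_2$, we have $U_NU_{N-1}=0$, so $W_h$ is a positive multiple of $P_h$ there for $2\le h\le4$. Hence $\hat h$ exists and $\underline h\le\hat h\le\overline h$.

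The number $\underline h=\min\kappa$ increases with $\beta$, and $s_*=\underline h(4-\underline h)/(2(\underline h-1))$ decreases. At $\beta=1/2$, we have $\underline h=(17+\sqrt{280})/9>3.748$ and $s_*<0.172<\sin^2(\pi/7)$. Therefore
\begin{equation}\label{range}
\underline h>3.748,\qquad N\ge8.
\end{equation}

\begin{lemma}\label{lem:helix}
There is an obstruction at $\hat h$ supported on $\{0,s_0\}$ for some $s_0\in[s_1,s_2]$.
\end{lemma}

\begin{proof}
Let $h=\hat h$ and choose $s_0=\sin^2\phi\in[s_1,s_2]$ with $W_h(s_0)\le0$. If $s_0$ is an endpoint, then $P_h(s_0)\le0$, and the unit mass at $s_0$ is an obstruction, as shown above.

Otherwise $\pi/N<\phi<\pi/(N-1)$. Then $U_NU_{N-1}<0$, which forces $P_h(s_0)<0$. Place mass $1$ at $s_0$ and mass $\tau:=-P_h(s_0)/(h(4-h))>0$ at $0$. With $n_k:=-U_kU_{k-1}$ and $D_k:=k(hk-4)+(4-h)U_k^2$, we have
\[
Q_{k,h}(s_0)+\tau Q_{k,h}(0)=h(4n_k\cos\phi-\tau D_k).
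\]
We must show that this is nonpositive for every $k$. It vanishes for $k=1$, and it equals $W_h(s_0)/(4-h)\le0$ for $k=N$. For $k\ge1$,
\[
n_{1-k}=n_k,\qquad D_{1-k}-D_k=(4-h)(2k-1-U_{2k-1})\ge0.
\]
Also, $D_k>0$ for $k\ge2$. It thus suffices to treat $k\ge2$ with $n_k>0$. For such $k$, there is an integer $j\ge1$ with $(k-1)\phi<j\pi<k\phi$. The case $j=1$ is $k=N$, so let $j\ge2$.

The function $\psi(u):=\sin u\sin(\phi-u)$ is increasing and concave on $[0,\phi/2]$, with $\psi(0)=0$. Moreover,
\[
n_k\sin^2\phi=\psi(\operatorname{dist}(j\pi,\phi\Z)),\qquad n_N\sin^2\phi=\psi(\operatorname{dist}(\pi,\phi\Z)).
\]
Since $\operatorname{dist}(j\pi,\phi\Z)\le j\operatorname{dist}(\pi,\phi\Z)$, we obtain $n_k\le jn_N$. On the other hand, $k>j(N-1)$, $h>3$, and $U_N^2\le N^2$ give
\[
D_k\ge j(N-1)(6N-10)\ge4jN(N-1)\ge jD_N.
\]
The inequality for $k$ therefore follows from the one for $N$.
\end{proof}

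It remains to construct a certificate at every $h\in(\underline h,\hat h)$. Fix such an $h$, and define
\[
\varepsilon:=\frac{(4-h)N}{4(N-1)},\qquad V:=\frac{U_N^2}{N^2},\qquad\Pi:=\frac{\cos\phi\,U_NU_{N-1}}{N(N-1)}.
\]
By \eqref{range}, $0<\varepsilon\le0.072$. Both $V$ and $\Pi$ are polynomials in $s$ that equal $1$ at $0$. On $[0,1]$, they satisfy $0\le V\le1$ and $|\Pi|\le1$.

The polynomial $\Pi$ has degree $N-1$. Its zeros $s_1<s_2<\dots<s_{N-1}$ correspond to the angles $j\pi/N$ and $j\pi/(N-1)$ in $(0,\pi/2]$. In particular, $s_3=\sin^2(2\pi/N)$. Write
\[
\Pi=qR,\qquad q:=(1-s/s_1)(1-s/s_2),\qquad R:=\prod_{j\ge3}(1-s/s_j).
\]

\begin{lemma}\label{lem:mono}
Let $\mu>1-\varepsilon$ and $Z:=R/(\mu+\varepsilon V)$.

(a) $Z<1$ and $Z$ is decreasing on $[0,s_3)$.

(b) $J:=(1/s-1/s_2)(1-Z)$ is strictly decreasing in $s$ on $(0,s_2)$.
\end{lemma}

\begin{proof}
We first collect three estimates. In terms of the Chebyshev polynomials $\mathsf T_k$, Fej\'er's formula reads
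\[
V=\frac1N+\frac2{N^2}\sum_{k=1}^{N-1}(N-k)\mathsf T_k(1-2s).
\]
Since $|\mathsf T_k^{(j)}|\le\mathsf T_k^{(j)}(1)$ on $[-1,1]$, every derivative of $V$ attains its largest modulus on $[0,1]$ at $s=0$. The expansions there are
\[
V=1-\frac{N^2-1}3s+\frac{2(N^2-1)(N^2-4)}{45}s^2+\cdots,\qquad\Pi=1-\frac{N^2-N+1}3s+\cdots.
\]
Put $x:=s/s_2$ and $y:=1/(N-1)\le1/7$. In the rest of this proof, primes denote derivatives in $x$. From $s_2\le\pi^2y^2$, we get
\begin{equation}\label{Vbounds}
\begin{split}
\varepsilon|V'|&\le0.072\cdot\frac{\pi^2}3(1+2y)\le0.31,\\
\frac\varepsilon2|V''|&\le0.072\cdot\frac{2\pi^4}{45}(1+2y)(1+2y-3y^2)\le0.5.
\end{split}
\end{equation}
The expansion of $\Pi$ gives $\sum_{j\ge1}1/s_j=(N^2-N+1)/3$. Using $s_2\ge\pi^2y^2(1-\pi^2y^2/3)$ and $s_2/s_1\le(1+y)^2$, we find
\begin{equation}\label{Sbound}
\begin{split}
\sum_{j\ge3}\frac{s_2}{s_j}
&\ge\frac{\pi^2}3(1+y+y^2)\Big(1-\frac{\pi^2y^2}3\Big)-(1+y)^2-1\\
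&\ge3.28(1+y-3y^2)-(1+y)^2-1=1.28+1.28y-10.84y^2\ge1.2.
\end{split}
\end{equation}

(a) On $[0,s_3)$, \eqref{Sbound} gives $(\log R)'\le-1.2$. Since $\mu+\varepsilon V\ge0.928$, it follows that $(\log Z)'\le-1.2+0.31/0.928<0$. Also, $Z(0)=1/(\mu+\varepsilon)<1$.

(b) For $0<x<1$, we have $s_2J=(1-x)M/(\mu+\varepsilon V)$, where
\[
M:=\frac{\mu+\varepsilon-1}x+\frac{1-R}x-\varepsilon\frac{1-V}x.
\]
The first term is positive and decreasing. The function $R$ is convex on this interval, being a product of positive decreasing affine functions, so the second term is nonincreasing. That term is also at least $(1-e^{-1.2x})/x\ge1.2-0.72x$. The third term, including its sign, equals $\varepsilon\int_0^1V'(ux)\,du$. By \eqref{Vbounds}, it is at least $-0.31$ and its derivative is at most $0.5$.

Hence $M\ge0.89(1-x)$ and $M'\le0.5$. We conclude that
\[
(\log J)'\le-\frac1{1-x}+\frac{0.5}{0.89(1-x)}+\frac{0.31}{0.928}\le-0.43+0.34<0.\qedhere
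\]
\end{proof}

\begin{lemma}\label{lem:cert}
Every $h\in(\underline h,\hat h)$ has a certificate supported on $\{1,N\}$.
\end{lemma}

\begin{proof}
Since $\underline h<h<\overline h$, we have
\[
p:=P_h/P_h(0)=(1-s/r_1)(1-s/r_2),\qquad s_1<r_1<r_2<s_2.
\]
For $\mu>0$, put
\[
\Gamma_\mu:=\mu\frac{Q_{1,h}}{h(4-h)}+\frac{Q_{N,h}}{4hN(N-1)}=(\mu+\varepsilon V)p-\Pi.
\]
Then $\Gamma_{1-\varepsilon}=W_h/(4h(4-h)N(N-1))$, which is positive on $[s_1,s_2]$ because $h<\hat h$.

Let $\mu$ be the largest number for which $\Gamma_\mu\ge0$ on $[r_1,r_2]$. It is finite, since $p<0$ on $(r_1,r_2)$, and it exceeds $1-\varepsilon$. As $\Gamma_\mu(r_i)=-\Pi(r_i)>0$, the function $\Gamma_\mu$ and its derivative vanish at some $s_0\in(r_1,r_2)$.

We claim that $\Gamma_\mu>0$ on $[0,1]\setminus(r_1,r_2)$. At $s=0$, its value is $\mu+\varepsilon-1>0$. On $[s_1,r_1]\cup[r_2,s_2]$, we have $\Gamma_\mu\ge\Gamma_{1-\varepsilon}>0$. For $s\ge s_3$, the estimate
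\[
\frac{s_3}{s_2}=4\cos^2\frac\pi N\cdot\frac{s_1}{s_2}\ge4\cdot0.85\cdot\frac{49}{64}>2.6
\]
gives $p\ge1.6^2$, and so $\Gamma_\mu\ge0.928\cdot2.56-1>0$.

The intervals $(0,s_1)$ and $(s_2,s_3)$ remain. Use the variable $v:=1/s$, with $v_i:=1/s_i$, so that $v_3<v_2<v_0<v_1$. From here on, $Z$ and $J$ are regarded as functions of $v$, and primes denote derivatives in $v$. We have
\[
\Omega(v):=\frac{v^2\Gamma_\mu}{\mu+\varepsilon V}=v^2(p-q)+\Psi(v),\qquad\Psi(v):=(v-v_1)(v-v_2)(1-Z).
\]
Because $p$ and $q$ are quadratics in $s$ with the same constant term, $v^2(p-q)$ is affine in $v$. Since $\Omega(v_0)=\Omega'(v_0)=0$, it follows that
\[
\Omega(v)=\Psi(v)-\Psi(v_0)-\Psi'(v_0)(v-v_0).
\]

For $v>v_1$, write $\Psi=(v-v_1)J$. By Lemma \ref{lem:mono}(b), $J$ is strictly increasing on $(v_2,\infty)$. Hence
\[
\Omega(v)=(v-v_1)\big(J(v)-J(v_0)\big)+(v_1-v_0)(v-v_0)J'(v_0)>0.
\]
For $v_3<v<v_2$, write $\Psi=(v_2-v)\tilde J$ with $\tilde J:=(v_1-v)(1-Z)$. By Lemma \ref{lem:mono}(a), $\tilde J$ is strictly decreasing on $(v_3,v_1)$. Hence
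\[
\Omega(v)=(v_2-v)\big(\tilde J(v)-\tilde J(v_0)\big)-(v_0-v_2)(v_0-v)\tilde J'(v_0)>0.
\]
This proves the claim.

Now decrease $\mu$ slightly. Positivity on the compact set $[0,1]\setminus(r_1,r_2)$ is preserved. On $(r_1,r_2)$, the function $\Gamma_\mu$ strictly increases, because $p<0$ there. The result is positive on all of $[0,1]$ and is the required certificate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}(iii)]
Lemma \ref{lem:helix} gives $h^\star\le\hat h$. The reverse inequality follows from part (ii) if $\hat h=\underline h$, and from Lemma \ref{lem:cert} otherwise. The obstruction of Lemma \ref{lem:helix} remains valid for every $h\ge\hat h$, and Lemma \ref{lem:real} realizes it in dimension at most four.
\end{proof}

\end{document}
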